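\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rhot}{\tilde\rho}
\newcommand{\rc}{\rho^{\circ}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Observable M/M/$c$ Queues under Mean--MAD Ambiguity:\\ Extremal Distributions at Every Load and the Ordering of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider an observable M/M/$c$ queue whose traffic intensity is known only through a bounded support, a mean $m$, and a mean-absolute deviation (MAD). For one server and linear waiting costs, Wang, Prasad, Hanasusanto, and Hasenbein computed the worst-case expected social benefit rate analytically when $m\le1$ and the reward is large enough relative to the joining threshold. They used semidefinite programming otherwise. We remove both restrictions, and we allow any number of servers and any nondecreasing waiting cost under which joining an empty system is profitable. For every threshold $n\ge c$, we give an extremal distribution that has at most three atoms and is explicit up to at most two scalar bisections. We then examine Naor's inequality between the thresholds of a revenue maximizer and a social optimizer. If the net gain is a concave, nonconstant function of the joining position, the inequality holds for the robust thresholds whenever $m\le1$. This bound is sharp: for every $m>1$, the inequality is reversed in some single-server instance with linear costs.
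\end{abstract}

\section{Introduction}\label{sec:intro}

The economic analysis of observable queues goes back to Naor \cite{naor}. In his model, customers arrive at an M/M/1 queue with service rate $\mu$, value service at $R$, and pay $C$ per unit of time in the system. They join when fewer than $n$ customers are present. The threshold $n$ may be set by the customers themselves ($n_e$), by a social optimizer ($n_s$), or by a revenue maximizer who charges a toll ($n_r$). Naor's inequality states that $n_r\le n_s\le n_e$.

Knudsen \cite{knudsen} extends the analysis to several servers and nonlinear waiting costs, and Hassin and Snitkovsky \cite{hs} give general sufficient conditions for the inequality, together with examples outside Naor's model in which it fails; see \cite{hh} for background. Liu and Hasenbein \cite{liu} and Chen and Hasenbein \cite{chen} draw the arrival rate from a known distribution, and the latter show that the ordering of the thresholds is unchanged. When only moments of the arrival rate are known, van Eekelen et al.\ \cite{eekelen} derive tight mean--variance bounds on the waiting time in the infinite-buffer multi-server queue and apply them to unobservable systems.

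The work closest to ours is that of Wang, Prasad, Hanasusanto, and Hasenbein \cite{wang}, who introduce distributionally robust optimization into Naor's observable model. Their main theorem \cite[Theorem 3.4]{wang} evaluates the worst-case expected social benefit rate over all distributions of the traffic intensity with given support, mean $m$, and mean-absolute deviation (MAD). It requires
\begin{equation}\label{eq:old}
m\le 1\qquad\text{and}\qquad R\mu/C\ge n+1 .
\end{equation}
For other parameters, and for their two data-driven ambiguity sets, they solve semidefinite programs (SDPs) whose size grows with $n$. They also show that the robust thresholds $\hat n_s$ and $\hat n_r$ can be taken to be at most $n_e$, a result that leaves the order of $\hat n_s$ and $\hat n_r$ undetermined. This comparison is harder than under a known distribution, because the two decision makers may face different worst cases.

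Our starting point is that the social benefit rate is concave and then convex in the traffic intensity, whatever the reward and the number of servers. Wang et al.\ study its shape in the single-server case by applying Descartes' rule of signs to its derivatives, and Harel \cite{harel} proves a single-inflection property for the Erlang loss formula. We apply Descartes' rule to the difference between the function and an arbitrary line, a variation-diminishing argument in the tradition of Karlin \cite{karlin}. To solve the moment problem we then condition on the two sides of the mean, as Ben-Tal and Hochman \cite{bh} do for convex functions.

The paper makes three contributions.
\begin{enumerate}
\item We solve the worst-case expectation problem under MAD ambiguity without either condition in \eqref{eq:old}. The solution covers $c$ servers, every threshold $n\ge c$, and any nondecreasing waiting cost under which joining an empty system is profitable (Theorem~\ref{thm:main}). It involves at most two scalar bisections. The three cases of \cite{wang} form one of its three regimes.
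\item We determine the range of means for which Naor's inequality is guaranteed. For concave, nonconstant net gains, $\hat n_r\le\hat n_s\le n_e$ holds whenever $m\le1$ (Theorem~\ref{thm:order}). For every $m>1$ it fails in some instance of Naor's own model, and $\hat n_r-\hat n_s$ can be of order $\sqrt{R\mu/C}$, the largest order possible (Theorem~\ref{thm:reverse}).
\item We show that a socially optimal threshold for the data-driven MAD and Wasserstein ambiguity sets of \cite{wang} can be found from univariate convex problems, with no SDP (Propositions~\ref{prop:dd} and~\ref{prop:wass}).
\end{enumerate}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:mad}, \ref{sec:order}, and~\ref{sec:data} present the three contributions in turn, and Section~\ref{sec:example} gives an explicit instance with reversed thresholds. The proofs of the lemmas, and the construction behind Theorem~\ref{thm:reverse}, are in the appendices.

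\paragraph{Notation:} We write $\mathcal P_0([a,b])$ for the probability measures on $[a,b]$ and $z^+$ for $\max\{z,0\}$. A tilde marks a random variable. For a sequence of functions, $\Delta f_n\coloneqq f_{n+1}-f_n$.

\section{The Distributionally Robust Multi-Server Model}\label{sec:model}

Customers arrive at rate $\lambda$ to a first-come-first-served queue with $c$ exponential servers of rate $\mu$. The traffic intensity is $\rho\coloneqq\lambda/(c\mu)$. Its distribution is only known to lie in the ambiguity set
\begin{equation}\label{eq:P}
\mathcal P\coloneqq\{\PP\in\mathcal P_0([a,b]):\ \EE_\PP[\rhot]=m,\ \EE_\PP[|\rhot-m|]=d\}.
\end{equation}
As in \cite{wang}, we exclude degenerate sets by taking $0\le a<m<b<\infty$ and $0<d<\frac{2(m-a)(b-m)}{b-a}$.

\subsection{Individual Optimization}

Let $u_k/(c\mu)$ be the expected net gain of a customer who joins when $k-1$ others are present. We assume throughout that the $u_k$ are real numbers with
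\begin{equation}\label{eq:A}\tag{A}
u_1>0,\qquad u_1=\dots=u_c\ge u_{c+1}\ge u_{c+2}\ge\cdots .
\end{equation}
This holds if the waiting cost is a nondecreasing function of the sojourn time, expected costs are finite, and joining an empty system is profitable. Linear costs give $u_k=cR\mu-C\max\{k,c\}$. By \emph{Naor's model} we mean linear costs with $c=1$. The individual threshold $n_e\coloneqq\sup\{k:u_k\ge0\}$ does not depend on $\rho$.

\subsection{Social Optimization}

We consider thresholds $n\ge c$, so that no server is permanently unused. Define
\[
\sigma_k\coloneqq\frac{\min\{k,c\}}{c},\qquad w_0\coloneqq1,\qquad w_k\coloneqq\frac{w_{k-1}}{\sigma_k},\qquad S_n(\rho)\coloneqq\sum_{k=0}^nw_k\rho^k .
\]
The stationary probability of state $k$ is $\pi_k=w_k\rho^k/S_n$, and customers join in position $k$ at rate $\lambda\pi_{k-1}=c\mu\sigma_k\pi_k$. The social benefit rate and its worst-case expectation are therefore
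\begin{equation}\label{eq:f}
f_n(\rho)\coloneqq\frac{1}{S_n(\rho)}\sum_{k=1}^nu_k\sigma_kw_k\rho^k,\qquad Z_s(n)\coloneqq\inf_{\PP\in\mathcal P}\EE_\PP[f_n(\rhot)].
\end{equation}
We have $f_n(0)=0$, $f_n'(0)=u_1$, and $f_n(\rho)\to u_n$ as $\rho\to\infty$. For $n>c$, the identity $S_nf_n=S_{n-1}f_{n-1}+u_nw_n\rho^n$ gives
\begin{equation}\label{eq:rec}
S_{n-1}(\rho)\,\bigl(f_n(\rho)-f_{n-1}(\rho)\bigr)=w_n\rho^n\,\bigl(u_n-f_n(\rho)\bigr).
\end{equation}

\subsection{Revenue Optimization}

If $u_{n+1}<u_n$, the largest toll that induces the threshold $n$ is $u_n/(c\mu)$. The server utilization, the revenue rate, and the worst-case expected revenue rate are
\[
h_n(\rho)\coloneqq\frac{\rho S_{n-1}(\rho)}{S_n(\rho)},\qquad r_n(\rho)\coloneqq u_nh_n(\rho),\qquad Z_r(n)\coloneqq\inf_{\PP\in\mathcal P}\EE_\PP[r_n(\rhot)].
\]
Note that $h_n<1$, and that $h_n$ is the function $f_n$ associated with $u_k\equiv1$. The symbols $\hat n_s$ and $\hat n_r$ denote arbitrary maximizers of $Z_s$ and $Z_r$ over $n\ge c$.

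\section{Extremal Distributions for the MAD Ambiguity Set}\label{sec:mad}

\subsection{Social Optimization}

Fix $n\ge c$. We begin with the shape of $f_n$.

\begin{lem}\label{lem:shape}
There is a point $\rc\in(0,\infty]$ with the following properties.
\begin{enumerate}
\item $f_n''<0$ on $(0,\rc)$ and $f_n''>0$ on $(\rc,\infty)$.
\item If $\rc=\infty$, then $f_n<u_n$ everywhere. Otherwise, $f_n'<0$ and $f_n>u_n$ on $[\rc,\infty)$.
\item If $f_n(x)\ge u_n$, then $f_n(y)>u_n$ for all $y>x$.
\end{enumerate}
\end{lem}

Let $T_x(y)\coloneqq f_n(y)+f_n'(y)(x-y)$ be the height at $x$ of the tangent to $f_n$ at $y$. The next lemma identifies the point $t(x)$ at which a line drawn from $(x,f_n(x))$ touches the convex part of the graph.

\begin{lem}\label{lem:tangent}
For each $x\ge0$ there is a unique $t(x)\in[\max\{x,\rc\},\infty]$ such that
\[
T_x(y)>f_n(x)\quad\text{for }x<y<t(x),\qquad T_x(y)<f_n(x)\quad\text{for }y>t(x).
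\]
Moreover:
\begin{enumerate}
\item $t(x)=\infty$ if and only if $f_n(x)\le u_n$. Also, $T_x(y)\ge\min\{f_n(x),u_n\}$ for all $y\ge x$.
\item Let $z>x$ and $v\coloneqq\min\{t(x),z\}$. The function that equals the chord of $f_n$ on $[x,v]$ and equals $f_n$ on $[v,z]$ is a convex, continuously differentiable minorant of $f_n$ on $[x,z]$.
\end{enumerate}
\end{lem}

We denote these minorants on $[a,m]$ and $[m,b]$ by $g_-$ and $g_+$. Set
\[
\delta\coloneqq\frac d2,\qquad \tau\coloneqq\min\{t(a),m\},\qquad y_0\coloneqq m+\frac{\delta(m-a)}{m-a-\delta}.
\]
The upper bound on $d$ reads $\frac{\delta}{m-a}+\frac{\delta}{b-m}<1$, so $m<y_0<b$. For $y\in[y_0,b]$, define
\[
q(y)\coloneqq\frac{\delta}{y-m},\qquad x(y)\coloneqq m-\frac{\delta}{1-q(y)},\qquad H(y)\coloneqq T_m\bigl(\max\{x(y),\tau\}\bigr)-T_m(y).
\]
The function $x(y)$ increases from $x(y_0)=a$ and stays below $m$. Let $y^\star$ be the smallest $y\in[y_0,b]$ with $H(y)\ge0$, and let $y^\star\coloneqq b$ if there is none.

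\begin{lem}\label{lem:H}
We have $H<0$ on $[y_0,y^\star)$ and $H>0$ on $(y^\star,b]$. If $t(a)\ge m$, then
\[
y^\star=\min\bigl\{b,\max\{y_0,t(m)\}\bigr\}.
\]
In all cases $y^\star\ge\min\{t(m),b\}$, and $T_m\le f_n(m)$ on $[\tau,m]$.
\end{lem}

By Lemmas~\ref{lem:tangent} and~\ref{lem:H}, one bisection on $[a,m]$ finds $\tau$, and a second on $[y_0,b]$ finds $y^\star$. These two numbers determine the solution.

\begin{thm}\label{thm:main}
Assume \eqref{eq:A}, and let $c\ge1$, $n\ge c$, and the ambiguity set \eqref{eq:P} be arbitrary. Put $q^\star\coloneqq q(y^\star)$ and $x^\star\coloneqq x(y^\star)$. Exactly one of the following cases holds.
\begin{enumerate}
\item If $t(a)\ge m$, then
\[
Z_s(n)=\frac{\delta}{m-a}f_n(a)+\Bigl(1-\frac{\delta}{m-a}-q^\star\Bigr)f_n(m)+q^\star f_n(y^\star).
\]
\item If $x^\star<t(a)<m$, then
\[
Z_s(n)=(1-q^\star)\frac{t(a)-x^\star}{t(a)-a}f_n(a)+(1-q^\star)\frac{x^\star-a}{t(a)-a}f_n(t(a))+q^\star f_n(y^\star).
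\]
\item If $t(a)\le x^\star$, then
\[
Z_s(n)=(1-q^\star)f_n(x^\star)+q^\star f_n(y^\star).
\]
\end{enumerate}
In each case, the arguments of $f_n$ and their coefficients are the atoms and probabilities of an extremal distribution in $\mathcal P$.
\end{thm}

\begin{proof}
Take any $\PP\in\mathcal P$ and let $q\coloneqq\PP(\rhot>m)$. The moment conditions say that $\EE_\PP[(\rhot-m)^+]=\EE_\PP[(m-\rhot)^+]=\delta$. Hence $0<q<1$, and the conditional means of $\rhot$ on $\{\rhot>m\}$ and $\{\rhot\le m\}$ are
\[
y=m+\frac\delta q\le b\qquad\text{and}\qquad m-\frac{\delta}{1-q}\ge a .
\]
Thus $y\in[y_0,b]$, $q=q(y)$, and the second conditional mean is $x(y)$. Applying Jensen's inequality to $g_-$ and $g_+$ yields
\begin{equation}\label{eq:V}
\EE_\PP[f_n(\rhot)]\ \ge\ V(y)\coloneqq(1-q(y))\,g_-(x(y))+q(y)\,g_+(y).
\end{equation}

We next minimize $V$. Writing $x=x(y)$ and differentiating, we obtain
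\[
V'(y)=\frac{\delta}{(y-m)^2}\Bigl(\bigl[g_-(x)+g_-'(x)(m-x)\bigr]-\bigl[g_+(y)+g_+'(y)(m-y)\bigr]\Bigr).
\]
If $x\ge\tau$, the first bracket is $T_m(x)$. If $x<\tau$, it is the height at $m$ of the chord over $[a,\tau]$. That chord either ends at $\tau=m$ or is tangent to $f_n$ at $\tau$, so the height is $T_m(\tau)$. The second bracket is $f_n(m)$ for $y\le t(m)$ and $T_m(y)$ for $y>t(m)$. By Lemma~\ref{lem:tangent}, this means
\begin{equation}\label{eq:gplus}
g_+(y)+g_+'(y)(m-y)=\min\{f_n(m),T_m(y)\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:Vprime}
V'(y)=\frac{\delta}{(y-m)^2}\max\Bigl\{H(y),\ T_m\bigl(\max\{x,\tau\}\bigr)-f_n(m)\Bigr\}.
\end{equation}
Lemma~\ref{lem:H} now shows that $V'\le0$ on $[y_0,y^\star)$ and $V'>0$ on $(y^\star,b]$. Therefore $Z_s(n)\ge V(y^\star)$.

It remains to attain this bound. Place mass $q^\star$ at $y^\star$, where $g_+(y^\star)=f_n(y^\star)$ because $y^\star\ge\min\{t(m),b\}$. If $x^\star\ge\tau$, place the remaining mass at $x^\star$, where $g_-(x^\star)=f_n(x^\star)$. If $x^\star<\tau$, split the remaining mass between $a$ and $\tau$ so that its conditional mean is $x^\star$; the conditional expectation of $f_n$ is again $g_-(x^\star)$. Both one-sided deviations of the resulting distribution equal $\delta$, so it lies in $\mathcal P$, and its value is $V(y^\star)$. The three formulas correspond to $\tau=m$, to $x^\star<\tau<m$, and to $\tau\le x^\star$. In the first of them we used $(1-q^\star)(m-x^\star)=\delta$.
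\end{proof}

\begin{rem}
In Naor's model under \eqref{eq:old}, $f_n$ is concave on $[0,1]$ by \cite[Lemma 3.1]{wang}. Then $t(a)\ge\rc\ge m$, and case 1 applies. The three cases of \cite[Theorem 3.4]{wang} are its subcases $y^\star=b$, $y^\star=t(m)$, and $y^\star=y_0$.

That formula is not valid for all parameters. If $u_{n-1}>u_n$, then $f_n(\rho)=u_n+(u_{n-1}-u_n)/\rho+O(\rho^{-2})$, so $t(a)$ is finite for large $a$. Take any $m>t(a)$. Then $t(m)=m$, and the formula of \cite{wang} returns $V(y_0)$. As $d\downarrow0$, both entries of the maximum in \eqref{eq:Vprime} at $y=y_0$ tend to $T_m(\tau)-f_n(m)<0$. Hence $V(y_0)>Z_s(n)$ for small $d$.
\end{rem}

Cases 2 and 3 are needed to evaluate an arbitrary threshold, such as $n_e$. For finding the best threshold, case 1 is enough at every load.

\begin{cor}\label{cor:prune}
If $f_n(a)>u_n$, then $n>c$, $f_n\le f_{n-1}$ on $[a,b]$, and $Z_s(n)<Z_s(n-1)$. This applies to every $n>n_e$. Every other threshold has $t(a)=\infty$ and falls under case 1 of Theorem~\ref{thm:main}.
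\end{cor}

\begin{proof}
Since $f_c=u_ch_c<u_c$, we have $n>c$. Lemma~\ref{lem:shape}(3) gives $f_n>u_n$ on $[a,b]$. By \eqref{eq:rec}, $f_n\le f_{n-1}$ there, strictly at every $\rho>0$. Integrating against an extremal distribution for $n-1$ gives $Z_s(n)<Z_s(n-1)$. If $n>n_e$, then $f_n(0)=0>u_n$, and hence $f_n(a)>u_n$. The last claim is Lemma~\ref{lem:tangent}(1).
\end{proof}

\subsection{Revenue Optimization}

Let $\PP_3$ be the Ben-Tal--Hochman distribution \cite{bh}, which has mass $\frac{\delta}{m-a}$ at $a$, mass $\frac{\delta}{b-m}$ at $b$, and the remaining mass at $m$. Theorem~\ref{thm:main} and Lemmas~\ref{lem:tangent} and~\ref{lem:H} show that
\begin{equation}\label{eq:P3}
f_n(a)\le u_n\ \text{ and }\ f_n(m)\le u_n\qquad\Longrightarrow\qquad Z_s(n)=\EE_{\PP_3}[f_n(\rhot)].
\end{equation}
Applying this with $u_k\equiv1$, we see that $\PP_3$ minimizes the expectation of $h_n$. Therefore
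\begin{equation}\label{eq:Zr}
Z_r(n)=\EE_{\PP_3}[r_n(\rhot)]\qquad\text{whenever }u_n\ge0 ,
\end{equation}
which is the multi-server form of the revenue formula in \cite[Section 3.2]{wang}.

\section{The Ordering of the Robust Thresholds}\label{sec:order}

In this section we also assume that the net gain is concave and nonconstant:
\begin{equation}\label{eq:B}\tag{B}
u_k-u_{k+1}\text{ is nondecreasing in }k\text{ and is positive for some }k .
\end{equation}
Linear costs satisfy \eqref{eq:B}. Under \eqref{eq:B}, $n_e$ is finite. A maximizer $\hat n_s$ exists by Corollary~\ref{cor:prune}, and a maximizer $\hat n_r$ exists because $Z_r(n)\le0<Z_r(c)$ for $n>n_e$.

\subsection{Mean Load at Most One}

We use two monotonicity properties. The first concerns the customer surplus $v_n\coloneqq f_n-r_n$. Comparing the two objectives through this surplus is a familiar approach when the arrival rate is known; see \cite{hh,hs}.

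\begin{lem}\label{lem:surplus}
Assume \eqref{eq:A} and \eqref{eq:B}, and let $\rho>0$ and $n\ge c$. Then $h_{n+1}(\rho)>h_n(\rho)$ and $v_{n+1}(\rho)\ge v_n(\rho)$. The second inequality is strict if $u_{n+1}<u_n$.
\end{lem}

\begin{lem}\label{lem:ratio}
For every $n\ge c$, the ratio $h_{n+1}(\rho)/h_n(\rho)$ is nondecreasing in $\rho\in(0,1]$.
\end{lem}

These lemmas imply that, when $m\le1$, the two decision makers face the same worst case at the threshold $\hat n_r$.

\begin{thm}\label{thm:order}
Assume \eqref{eq:A} and \eqref{eq:B}. If $m\le1$, or if $a=0$, then all optimal thresholds satisfy
\[
\hat n_r\le\hat n_s\le n_e .
\]
\end{thm}

\begin{proof}
The second inequality follows from Corollary~\ref{cor:prune}. For the first, let $n\coloneqq\hat n_r$; we may assume $n>c$. Since $Z_r(n)\ge Z_r(c)>0$, we have $u_n>0$, so \eqref{eq:Zr} applies to all thresholds up to $n$. In particular, $\EE_{\PP_3}[r_n-r_{n-1}]\ge0$. Both functions vanish at $0$, so there is a point $z\in\{a,m,b\}$ with
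\begin{equation}\label{eq:z}
z>0\qquad\text{and}\qquad r_n(z)\ge r_{n-1}(z).
\end{equation}
If $z=a$, then $a>0$, so $m\le1$ by hypothesis. Lemma~\ref{lem:ratio} then shows that \eqref{eq:z} also holds at $m$. We may thus take $z\ge m$.

Lemma~\ref{lem:surplus} gives $f_n(z)\ge f_{n-1}(z)$, so $f_n(z)\le u_n$ by \eqref{eq:rec}. Lemma~\ref{lem:shape}(3) then gives $f_n\le u_n$ on $[0,z]$, and \eqref{eq:P3} applies. For $c\le k<n$ we obtain
\[
Z_s(k)\le\EE_{\PP_3}[f_k]=Z_r(k)+\EE_{\PP_3}[v_k]\le Z_r(n)+\EE_{\PP_3}[v_n]=Z_s(n).
\]
The second inequality is strict. Indeed, by Lemma~\ref{lem:surplus}, $u_k>u_n$ implies $\EE_{\PP_3}[v_k]<\EE_{\PP_3}[v_n]$, while $u_k=u_n$ implies $Z_r(k)<Z_r(n)$. Hence no $k<n$ maximizes $Z_s$.
\end{proof}

\subsection{Mean Load Above One}

We now specialize to Naor's model and write $\nu\coloneqq R\mu/C$. We normalize $C=1$, so that $u_k=\nu-k$. The following criterion describes instances in which the social optimizer faces a two-point worst case, while the revenue maximizer still faces $\PP_3$.

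\begin{lem}\label{lem:criterion}
Let $1<a<m$, $\theta>0$, and $d=2\theta(m-a)/(1+\theta)$, so that $y_0=m+\theta(m-a)$. Let $b>y_0$ and $\omega\coloneqq(y_0-m)/(b-m)$. Suppose that integers $1\le n\le n'\le\nu-1$ satisfy
\begin{gather}
f_n(a)\le u_n,\qquad f_n(m)-u_n\ge\frac1{y_0-1}+\frac{y_0-m}{(y_0-1)^2},\label{eq:c1}\\
\theta\,\Delta f_n(a)+\Delta f_n(y_0)<0,\label{eq:c2}\\
\theta\,\Delta r_{n'}(a)+(1-\omega)\,\Delta r_{n'}(m)+\omega\,\Delta r_{n'}(b)>0.\label{eq:c3}
\end{gather}
Then all optimal thresholds satisfy $\hat n_s\le n$ and $\hat n_r\ge n'+1$.
\end{lem}

The criterion can be met at every mean above one, so the bound $m\le1$ in Theorem~\ref{thm:order} cannot be raised.

\begin{thm}\label{thm:reverse}
Consider Naor's model with $\nu=R\mu/C>1$.
\begin{enumerate}
\item For every ambiguity set \eqref{eq:P}, we have $\hat n_r-\hat n_s<\hat n_r\le\sqrt\nu$.
\item For every $\bar m>1$ there is a constant $\eta>0$ with the following property. For each $m\in(1,\bar m]$, there are a value $\nu\ge(m-1)^{-2}$ and an ambiguity set \eqref{eq:P} with mean $m$ for which all optimal thresholds satisfy
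\[
\hat n_r-\hat n_s\ge\eta\sqrt\nu .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:order}. Letting $m\downarrow1$ with $\bar m$ fixed gives instances with $\nu\to\infty$, so the upper bound in statement (1) has the correct order.

\section{Extension to Data-Driven Ambiguity Sets}\label{sec:data}

We return to the general model under \eqref{eq:A}. Given samples $\hat\rho_1,\dots,\hat\rho_N\in[a,b]$, Wang et al.\ \cite{wang} consider two further ambiguity sets. The first constrains the mean, and the absolute deviation about the sample mean, to lie in intervals. Writing $m\in(a,b)$ for the sample mean, it is
\[
\mathcal P'\coloneqq\{\PP\in\mathcal P_0([a,b]):\ m_l\le\EE_\PP[\rhot]\le m_u,\ d_l\le\EE_\PP[|\rhot-m|]\le d_u\},
\]
which we assume to be nonempty. By the pointwise inequality in Corollary~\ref{cor:prune}, a social optimizer only needs to consider thresholds with $f_n(a)\le u_n$. Let $\Pi$ be the polygon of pairs $(p,e)\ge0$ with
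\[
p+\frac{e}{b-m}\le1,\qquad m_l\le m+e-p(m-a)\le m_u,\qquad d_l\le e+p(m-a)\le d_u .
\]

\begin{prop}\label{prop:dd}
If $f_n(a)\le u_n$, then
\[
\inf_{\PP\in\mathcal P'}\EE_\PP[f_n(\rhot)]=\min_{(p,e)\in\Pi}\ p\,f_n(a)+(1-p)\,g_+\Bigl(m+\frac{e}{1-p}\Bigr),
\]
where the last term is zero at $p=1$. For each $e$ the largest feasible $p$ is optimal, and the remaining problem in $e$ is convex.
\end{prop}

\begin{proof}
Since $t(a)=\infty$, the function $f_n$ lies above its chord on $[a,m]$. Splitting the mass in $(a,m)$ between $a$ and $m$, with its mean preserved, therefore keeps $\PP$ in $\mathcal P'$ and does not increase the objective. For such a distribution, let $p\coloneqq\PP(\rhot=a)$ and $e\coloneqq\EE_\PP[(\rhot-m)^+]$. Then $(p,e)\in\Pi$, and Jensen's inequality on $[m,b]$ gives the lower bound.

Conversely, take $(p,e)\in\Pi$ and place mass $p$ at $a$. If $p<1$, let $y\coloneqq m+e/(1-p)$ and $v\coloneqq\min\{t(m),b\}$. Place the remaining mass at $y$ if $y\ge v$, and otherwise split it between $m$ and $v$ with mean $y$. This distribution lies in $\mathcal P'$ and attains the displayed value.

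The objective is jointly convex, being a linear term plus a perspective of a convex function. By \eqref{eq:gplus} and Lemma~\ref{lem:tangent}(1), its derivative in $p$ is at most $f_n(a)-\min\{f_n(m),u_n\}$. This is nonpositive, because Lemma~\ref{lem:shape} shows that $f_n$ is quasiconcave, with limit $u_n\ge f_n(a)$. Finally, minimizing over $p$ preserves convexity in $e$.
\end{proof}

The second set is the ball $\mathcal B_\epsilon$ of distributions on $[a,b]$ within $1$-Wasserstein distance $\epsilon>0$ of the empirical distribution. Let $\bar\rho\coloneqq\min\{b,\max\{a,\rc\}\}$. For $\alpha\ge0$, let $y(\alpha)$ minimize the convex function $f_n(\rho)+\alpha\rho$ over $[\bar\rho,b]$. This point can be found by bisection and is common to all samples.

\begin{prop}\label{prop:wass}
For every $n\ge c$,
\[
\inf_{\PP\in\mathcal B_\epsilon}\EE_\PP[f_n(\rhot)]=\sup_{\alpha\ge0}\ -\alpha\epsilon+\frac1N\sum_{i=1}^N\ \min_{\rho\in\{a,\,\hat\rho_i,\,y(\alpha)\}}\bigl\{f_n(\rho)+\alpha|\rho-\hat\rho_i|\bigr\},
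\]
and the objective is concave in $\alpha$.
\end{prop}

\begin{proof}
Strong duality \cite[Theorem 1]{gao} gives this identity, for any continuous function on $[a,b]$, with the inner minima taken over all of $[a,b]$. In that form the objective is clearly concave. On $[a,\hat\rho_i]$, the function $f_n(\rho)-\alpha\rho$ is concave up to $\rc$ and decreasing afterwards, so it is minimized at an endpoint. On $[\hat\rho_i,b]$, the function $f_n(\rho)+\alpha\rho$ is concave up to $\bar\rho$ and convex afterwards, so it is minimized at $\hat\rho_i$ or at $\max\{\hat\rho_i,y(\alpha)\}$.
\end{proof}

\section{A Numerical Example}\label{sec:example}

Consider Naor's model with $R\mu=1350$, $C=1$, $[a,b]=[2,12]$, $m=3$, and $d=3/2$. In Lemma~\ref{lem:criterion} this corresponds to $\theta=3$, $y_0=6$, and $\omega=1/3$. We take $n=n'=8$ and use the expressions \eqref{eq:explicit} below. Condition \eqref{eq:c1} holds because
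\[
f_8(2)-u_8=1-\tfrac{1359}{511}<0,\qquad f_8(3)-u_8=\tfrac12-\tfrac{2709}{19682}>\tfrac8{25}.
\]
The left-hand side of \eqref{eq:c2} equals
\[
-4+3\Bigl(\tfrac{1359}{511}-\tfrac{1360}{1023}\Bigr)+\Bigl(\tfrac{6759}{6^9-1}-\tfrac{6760}{6^{10}-1}\Bigr)<-0.009 .
\]
Since $\Delta r_8(12)\ge-1$, the left-hand side of \eqref{eq:c3} is at least
\[
-4+3\Bigl(\tfrac{1342}{511}-\tfrac{1341}{1023}\Bigr)+\tfrac23\Bigl(\tfrac{1342}{9841}-\tfrac{1341}{29524}\Bigr)>0.006 .
\]
Hence $\hat n_s\le8<9\le\hat n_r$. At threshold $8$, the social optimizer's worst case has probabilities $(\frac34,\frac14)$ on the points $(2,6)$. The revenue maximizer's worst case has probabilities $(\frac34,\frac16,\frac1{12})$ on $(2,3,12)$.

\section{Conclusion}

Under \eqref{eq:A}, the social benefit rate of an observable M/M/$c$ queue has at most one inflection point. This property yields the extremal distributions for the MAD ambiguity set at every load, and it removes the need for SDPs in the two data-driven models. For concave, nonconstant net gains, Naor's inequality holds for the robust thresholds when the mean load is at most one, and it can fail at any larger mean. Our counterexamples have $a>1$. We have not settled whether the inequality can fail when $0<a\le1<m$.

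\appendix

\section{Proofs of Section~\ref{sec:mad}}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Fix $\alpha,\beta\in\mathbb R$. Put $e_0\coloneqq0$ and $e_k\coloneqq\sigma_k(u_k-\beta)$ for $k\ge1$. Since $\rho S_n=\sum_{k=1}^n\sigma_kw_k\rho^k+w_n\rho^{n+1}$, we have
\[
Q(\rho)\coloneqq S_n(\rho)\bigl(f_n(\rho)-\alpha-\beta\rho\bigr)=\sum_{k=0}^nw_k(e_k-\alpha)\rho^k-\beta w_n\rho^{n+1}.
\]
The polynomial $Q$ is nonzero, because $f_n$ is bounded and nonconstant.

By \eqref{eq:A}, $e_k$ is linear in $k$ for $0\le k\le c$ and nonincreasing for $k\ge c$. Hence the first $n+1$ coefficients of $Q$ contain no subsequence with signs $(+,-,+)$. The full coefficient sequence therefore contains no subsequence with signs $(+,-,+,-)$. It follows that there are at most three sign changes, and that the leading coefficient is positive if there are exactly three.

Suppose $f_n''(z)=0$ for some $z>0$, and let $\alpha+\beta\rho$ be the tangent to $f_n$ at $z$. Then $z$ is a zero of $Q$ of multiplicity at least three. By Descartes' rule, the number of positive zeros, counted with multiplicity, is at most the number of sign changes. So the multiplicity is exactly three, $Q$ has no other positive zero, and its leading coefficient is positive. Thus $Q>0$ on $(z,\infty)$, which forces $f_n'''(z)>0$.

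At each of its positive zeros, $f_n''$ therefore passes from negative to positive values. Consequently it has at most one such zero, which we call $\rc$. If it has none, set $\rc\coloneqq\infty$. In that case $f_n''<0$, because a bounded function with $f_n'(0)>0$ cannot be convex on $[0,\infty)$. This proves statement (1).

On a half-line $[x,\infty)$, a bounded strictly concave function has a positive derivative, and a bounded strictly convex function has a negative derivative. Since $f_n(\rho)\to u_n$, statement (2) follows.

For statement (3), $f_n(x)\ge u_n$ forces $\rc<\infty$. If $y\ge\rc$, statement (2) applies. If $x<y<\rc$, the claim follows from concavity on $[x,\rc]$ and $f_n(\rc)>u_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
We have $T_x(x)=f_n(x)$ and $T_x'(y)=f_n''(y)(x-y)$. Since $f_n$ is rational with a finite limit, $yf_n'(y)\to0$, and so $T_x(y)\to u_n$ as $y\to\infty$. On $[x,\infty)$, the function $T_x$ thus increases strictly up to $\max\{x,\rc\}$ and, if this point is finite, then decreases strictly to $u_n$. This gives the lower bound on $T_x$ and the existence and uniqueness of $t(x)$. It also shows that $T_x$ falls below $f_n(x)$ somewhere exactly when $u_n<f_n(x)$, which completes statement (1).

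The chord slope $(f_n(y)-f_n(x))/(y-x)$ has derivative $(f_n(x)-T_x(y))/(y-x)^2$ in $y$, so it decreases on $(x,v]$. Hence $f_n$ lies above its chord on $[x,v]$. If $v=z$, the function in statement (2) is affine. Otherwise $v=t(x)\ge\rc$, and $f_n$ is convex on $[v,z]$. If in addition $v>x$, the equality $T_x(v)=f_n(x)$ says that the chord has slope $f_n'(v)$. Statement (2) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
If $t(a)\ge m$, then $\tau=m$ and $H(y)=f_n(m)-T_m(y)$. By Lemma~\ref{lem:tangent}, this is negative for $m<y<t(m)$ and positive for $y>t(m)$, which gives all the claims.

If $t(a)<m$, then $m>\tau\ge\rc$, so $t(m)=m$. Since $T_m'(y)=f_n''(y)(m-y)$, the function $T_m$ increases strictly on $[\tau,m]$ to $T_m(m)=f_n(m)$ and decreases strictly on $[m,b]$. As $x(y)$ is increasing, $H$ is continuous and strictly increasing, and the claims follow.
\end{proof}

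\section{Proofs of Section~\ref{sec:order}}\label{app:order}

For $n\ge0$ and $\rho>0$, let $P_n(j)\coloneqq w_{n-j}\rho^{n-j}/S_n$, $0\le j\le n$, be the stationary distribution of the number of vacant places under threshold $n$. It satisfies
\begin{equation}\label{eq:vacant}
P_n(j)=P_n(0)\prod_{i=0}^{j-1}\frac{\sigma_{n-i}}{\rho},\qquad h_n=\rho\,(1-P_n(0)).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:surplus}]
Each factor in \eqref{eq:vacant} is nondecreasing in $n$, and the support of $P_n$ grows with $n$. Hence $P_{n+1}(0)<P_n(0)$, so $h_{n+1}>h_n$. For the same reason, $P_n$ dominates $P_{n-1}$ in the likelihood ratio order, and therefore stochastically.

Using $\sigma_kw_k=w_{k-1}$ in \eqref{eq:f}, we can write $v_n=h_nA_n$ with
\[
A_n\coloneqq\sum_{j=0}^{n-1}P_{n-1}(j)\,(u_{n-j}-u_n)\ge0 .
\]
The difference $u_{n+1-j}-u_{n+1}$ is nondecreasing in $j$ by \eqref{eq:A}, and it is at least $u_{n-j}-u_n$ by \eqref{eq:B}. Thus
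\[
A_{n+1}\ge\sum_{j=0}^{n-1}P_{n-1}(j)\,(u_{n+1-j}-u_{n+1})\ge A_n ,
\]
and $v_{n+1}\ge h_nA_{n+1}\ge v_n$. If $u_{n+1}<u_n$, then $A_{n+1}>0$, so $v_{n+1}>h_nA_{n+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
By continuity, it suffices to treat $0<\rho<1$. Let $\tilde\jmath\sim P_n$, $B\coloneqq P_n(0)\in(0,1)$, and $\kappa\coloneqq1/\rho-1>0$. Since $n\ge c$, we have $S_{n+1}=S_n(1+\rho B)$, and hence
\[
h_n/h_{n+1}=(1-B)(1+\rho B).
\]
Differentiating $B=w_n\rho^n/S_n$ gives $\rho B'=B\,\EE[\tilde\jmath]$. Therefore
\[
\frac{\mathrm d}{\mathrm d\rho}\,\frac{h_n}{h_{n+1}}=B\bigl(1-B-(\kappa+2B)\,\EE[\tilde\jmath]\bigr),
\]
and we must show that $\EE[\tilde\jmath]\ge(1-B)/(\kappa+2B)$.

By \eqref{eq:vacant}, $P_n(j)\le B(1+\kappa)^j$. For every integer $j\ge1$, it follows that
\[
\mathrm{Prob}(\tilde\jmath\ge j)\ge G(j)\coloneqq1-B\,\frac{(1+\kappa)^j-1}{\kappa}.
\]
As a function of a real variable, $G$ is concave. It satisfies $G(1)=1-B$ and vanishes at $L\coloneqq\log(1+\kappa/B)/\log(1+\kappa)>1$. Hence $\mathrm{Prob}(\tilde\jmath\ge j)\ge(1-B)(L-j)^+/(L-1)$.

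As a function of $L$, the sum $\sum_{j\ge1}(L-j)^+$ linearly interpolates the convex function $L(L-1)/2$ at the integers, so it is at least $L(L-1)/2$. Summing over $j$ gives $\EE[\tilde\jmath]\ge(1-B)L/2$. Finally, the bounds $2z/(2+z)\le\log(1+z)\le z$ for $z\ge0$ give $L\ge2/(\kappa+2B)$, as required.
\end{proof}

The remaining proofs concern Naor's model with $u_k=\nu-k$. For $\rho>1$, summing the geometric series gives $S_k=(\rho^{k+1}-1)/(\rho-1)$ and
\begin{equation}\label{eq:explicit}
r_k(\rho)=u_k-\frac{u_k}{S_k(\rho)},\qquad f_k(\rho)=u_k+\frac1{\rho-1}-E_k(\rho),\qquad E_k(\rho)\coloneqq\frac{\nu}{S_k(\rho)}+\frac{k+1}{\rho^{k+1}-1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
The functions $1/(e^z-1)$ and $z/(e^z-1)$ are convex on $z>0$. Taking $z=(k+1)\log\rho$ shows that $f_k(\rho)$ is concave in $k$ for $\rho>1$. On $0\le k\le\nu$, both $u_k$ and $1/S_k$ are nonnegative, decreasing, and convex in $k$. Their product is then convex, so $r_k(\rho)$ is concave in $k$ on this range.

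Since $E_n$ is positive and decreasing in $\rho$, condition \eqref{eq:c1} gives
\[
T_m(y_0)<u_n+\frac1{y_0-1}+\frac{y_0-m}{(y_0-1)^2}\le f_n(m).
\]
Thus $t(m)<y_0$, and $t(a)=\infty$ by the first part of \eqref{eq:c1}. By Theorem~\ref{thm:main}, the distribution $\PP_2\in\mathcal P$ with masses proportional to $(\theta,1)$ at $(a,y_0)$ is extremal for $f_n$. By \eqref{eq:c2} and concavity, every $k>n$ satisfies
\[
Z_s(k)\le\EE_{\PP_2}[f_k]<\EE_{\PP_2}[f_n]=Z_s(n).
\]
The masses of $\PP_3$ at $(a,m,b)$ are proportional to $(\theta,1-\omega,\omega)$. By \eqref{eq:Zr}, \eqref{eq:c3}, and concavity, $Z_r$ is strictly increasing on $\{1,\dots,n'+1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}, statement (1)]
We may assume $n\coloneqq\hat n_r\ge2$. The derivation of \eqref{eq:z} used no condition on $a$ or $m$, so $r_n(z)\ge r_{n-1}(z)$ for some $z>0$. Using $S_{n-1}^2-S_nS_{n-2}=z^{n-1}$ and the inequality of arithmetic and geometric means, we find
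\[
\frac1{\nu-n+1}\le1-\frac{h_{n-1}(z)}{h_n(z)}=\frac{z^{n-1}}{S_{n-1}(z)^2}\le\frac1{n^2}.
\]
Hence $n^2\le\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}, statement (2)]
For $\rho>1$, define
\begin{equation}\label{eq:gamma}
\gamma_k(\rho)\coloneqq\frac1{S_k}-\frac1{S_{k+1}}=\frac{(\rho-1)^2\rho^{-k-2}}{(1-\rho^{-k-1})(1-\rho^{-k-2})}.
\end{equation}
From \eqref{eq:explicit} we obtain
\begin{equation}\label{eq:incr}
\Delta f_k(\rho)\le-1+\Bigl(\nu+\frac{k+1}{\rho-1}\Bigr)\gamma_k(\rho),\qquad \Delta r_k(\rho)\ge-1+(\nu-k-1)\,\gamma_k(\rho).
\end{equation}
Let $\ell\coloneqq\log m$, so that $\ell\le m-1\le\bar m\ell$. For a positive integer $n$, put $K\coloneqq(n+1)\ell$. All asymptotic notation below refers to $K\to\infty$ and is uniform in $m\in(1,\bar m]$.

\emph{Step 1: choice of the parameters.} Set
\[
\nu\coloneqq\frac1{4m\,\gamma_n(m)},\qquad\theta\coloneqq K^2,\qquad n'\coloneqq n+\Bigl\lfloor\frac1{K^3\ell}\Bigr\rfloor .
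\]
Since $m^{n+1}=e^K$, formula \eqref{eq:gamma} gives
\begin{equation}\label{eq:nu}
\nu=\bigl(1+O(e^{-K})\bigr)\frac{e^K}{4(m-1)^2}.
\end{equation}
Consider $a=m^{1-\xi/K}$ with $1\le\xi\le\log(8\bar m)$. Then $a^{n+1}=e^{K-\xi}$, and both $a/m$ and $(a-1)/(m-1)$ are $1+O(1/K)$. Hence $\nu\gamma_n(a)=(1+o(1))\,e^\xi/(4m)$, uniformly in $\xi$. The quantity $e^\xi/(4m)$ is at most $e/4<1$ at the left end of the range of $\xi$, and at least $2$ at the right end. For large $K$ we can therefore choose $\xi$ so that
\begin{equation}\label{eq:a}
\theta\,\bigl(\nu\gamma_n(a)-1\bigr)=1-\frac1{8m}.
\end{equation}
This fixes $a\in(1,m)$. Define $d$ and $y_0$ as in Lemma~\ref{lem:criterion}. By \eqref{eq:nu},
\begin{equation}\label{eq:small}
\frac{n+1}{(a-1)\nu}=O(Ke^{-K}),\qquad\frac{n'+1}{\nu}=O(Ke^{-K}).
\end{equation}
In particular, $n'\le\nu-1$ for large $K$.

\emph{Step 2: condition \eqref{eq:c2}.} Convexity of the exponential function gives $a\le m-\xi(m-1)/K$. Thus $y_0=m+z(m-1)$ with $z\ge K$. The cubic term of the binomial expansion, together with $n(m-1)\ge K-\ell$, yields
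\[
\Bigl(\frac{y_0}m\Bigr)^{n+2}\ge\frac16\Bigl(\frac{nz(m-1)}{m}\Bigr)^3\ge\frac{z^3(K-\ell)^3}{6\bar m^3}.
\]
By \eqref{eq:gamma}, it follows that $\nu\gamma_n(y_0)\le(1+z)^2(m/y_0)^{n+2}=o(1)$. Combining this with \eqref{eq:incr}, \eqref{eq:a}, and \eqref{eq:small}, we get
\[
\theta\,\Delta f_n(a)+\Delta f_n(y_0)\le\Bigl(1-\frac1{8m}\Bigr)+O(K^3e^{-K})-1+o(1)=-\frac1{8m}+o(1).
\]

\emph{Step 3: condition \eqref{eq:c3}.} Let $n\le k\le n'$ and $\rho\in[a,m]$. Then $1\le\rho^{k-n}\le\exp(K^{-3})$ and $\rho^{-n-1}=O(e^{-K})$, so $\gamma_k(\rho)=(1+O(K^{-3}))\gamma_n(\rho)$. By \eqref{eq:incr}, \eqref{eq:a}, and \eqref{eq:small},
\begin{equation}\label{eq:rev}
\theta\,\Delta r_k(a)\ge1-\frac1{8m}-O(1/K),\qquad\Delta r_k(m)\ge-1+\frac1{4m}-o(1).
\end{equation}
Hence $\theta\,\Delta r_{n'}(a)+\Delta r_{n'}(m)\ge\frac1{8m}-o(1)$, which is positive for large $K$. As $b\to\infty$ with the other parameters fixed, $\omega\to0$ while $\Delta r_{n'}(b)\ge-1$. So \eqref{eq:c3} holds for some finite $b>y_0$.

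\emph{Step 4: condition \eqref{eq:c1}.} By \eqref{eq:rev}, $\Delta r_n(a)>0$ for large $K$. Lemma~\ref{lem:surplus} and \eqref{eq:rec} then give $f_n(a)<f_{n+1}(a)<u_{n+1}<u_n$. Next, \eqref{eq:explicit}, \eqref{eq:nu}, and \eqref{eq:small} give $(m-1)E_n(m)=\frac14+o(1)$, so
\[
f_n(m)-u_n=\frac{3/4+o(1)}{m-1}.
\]
The lower bound required in \eqref{eq:c1} is at most $2/(y_0-1)\le2/(K(m-1))$. Thus \eqref{eq:c1} holds for large $K$.

\emph{Step 5: conclusion.} Choose $K_0>2\log\bar m$, depending only on $\bar m$, such that $K\ge K_0$ guarantees Steps 1--4 and, by \eqref{eq:nu}, the bounds
\[
(m-1)^{-2}\le\nu\le e^K(m-1)^{-2}.
\]
Given $m$, let $n$ be the smallest integer with $(n+1)\ell\ge K_0$. Then $K\le K_1\coloneqq K_0+\log\bar m$, and Lemma~\ref{lem:criterion} gives
\[
\hat n_r-\hat n_s\ge n'+1-n>\frac1{K^3\ell}\ge\frac1{K^3(m-1)}\ge K_1^{-3}e^{-K_1/2}\sqrt\nu .
\]
The claim holds with $\eta\coloneqq K_1^{-3}e^{-K_1/2}$.
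\end{proof}

\end{document}
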